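# Sharp description length bounds for networks with many blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best possible form of the minimum description length bound on the detectability of block structures, for networks with $N$ nodes, fixed average degree $k$ and a diverging number $B$ of blocks of equal expected degree. If the structure carries information $\gamma\ln B$ per edge, the known general condition for compression is $k>2/\gamma$. We show that one parameter-free code compresses every such structure with $B=O(\sqrt N)$ as soon as $k>k_c(\gamma)$, the degree at which the densest subgraph of a random graph first exceeds $1/\gamma$ edges per node. This threshold is always below $2/\gamma$, and is half of it at $\gamma=1$. When the blocks are connected as an expander, no code improves on the threshold or on the leading-order saving. For a random block graph of degree $B^{1-\gamma}$, the largest detectable number of blocks scales as $N^{1/(2-\gamma)}$ instead of $\sqrt N$, and this limit binds every code and every estimator.

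---

The stochastic blockmodel is a standard tool for finding modules in networks. Under the minimum description length (MDL) principle, a fitted block structure is accepted when it shortens the description of the network [1,2]. Peixoto [2] drew two general conclusions from this criterion. A structure with $B\ll\sqrt N$ blocks and information $\mathcal I$ per edge is accepted when

$$k>\frac{2\ln B}{\mathcal I},\tag{1}$$

and at fixed $k$ the number of blocks that can be accepted is of order $\sqrt N$. Both statements concern one particular code.

Later work has gone further for special structures. For the planted partition model, Eq. (1) coincides with the first moment bound of Banks et al. [3]. Abbe and Sandon [4] improved that bound by treating the tree-like parts of the network separately, and Chin et al. [5] located the recovery threshold for diverging $B$ within a constant factor. For fixed $B$, exact variational formulas are known under a convexity condition [6]. Hierarchical priors raise $\sqrt N$ to $N/\ln N$ for well-separated modules [7], and other priors have resolution limits of their own [8]. For arbitrary structures with many blocks, we know of no bound better than Eq. (1), and of no sharp limit on $B$ valid for all codes.

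Here we replace Eq. (1) by a strictly better bound, prove that it is optimal, and find the limit on $B$ for random block graphs. The new threshold comes from the densest subgraph problem, which for sparse random graphs was studied by Hajek [9] and solved by Anantharam and Salez [10]. The idea that a dense subgraph can improve a first moment threshold appears in the work of Ding and Du on correlated random graphs [11]; see also [12]. All proofs are in the Supplemental Material.

*The model —* Each node $v$ receives an independent label $b_v\in\{1,\dots,B\}$ with distribution $w$. A block structure consists of $w$ and a symmetric matrix $m_{rs}\ge0$ with $\sum_s m_{rs}=w_r$. Given the labels, nodes $u$ and $v$ are joined independently with probability $kW_{b_ub_v}/N$, where $W_{rs}=m_{rs}/(w_rw_s)$. As in [3], all blocks therefore have the same expected degree. The traditional and degree-corrected informations of [2] then both equal

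$$\mathcal I=\sum_{rs}m_{rs}\ln W_{rs}\in[0,\ln B].$$

Throughout, $k>0$ is fixed and $N\to\infty$. The structure may depend on $N$, with $B\to\infty$ and $N\min_r w_r\to\infty$. We write $G$ for the network, $E$ for its number of edges, $\langle\cdot\rangle$ for expectation and $H$ for entropy.

A *code* is any function $\Sigma$ on graphs with $N$ labelled nodes such that $\sum_G e^{-\Sigma(G)}\le1$. The fully random model has mean length $\langle E\rangle\ln N+O(N)$, so we measure a code by its *gain*

$$g(\Sigma)=\frac{\langle E\ln N-\Sigma(G)\rangle}{N\ln B}.\tag{2}$$

A code *detects* the structure if $\liminf g>0$. By Shannon's inequality, every code has $\langle\Sigma\rangle\ge H(G)$. If $\mathcal I=\gamma\ln B$ and $B=O(\sqrt N)$, the description length of [2] at the planted partition has gain $\gamma k/2-1+o(1)$, which gives Eq. (1).

The *overlap* of an estimate of $b$ is its fraction of correct labels, maximized over permutations of the blocks.

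*Partial partitions —* A label costs $\ln B$, and a node with few edges does not repay this cost. We therefore allow nodes to remain unlabelled. We also pay only for the entries of the block matrix that are used.

A *description* consists of a number of blocks $B'\le N$, a node set $T$, labels $r_v\in\{1,\dots,B'\}$ for $v\in T$, and a symmetric $B'\times B'$ matrix $j$ with entries in $\{0,\dots,N\}$. Let $M$ be the number of nonzero entries of $j$. Put $x_{uv}=\exp(j_{r_ur_v})$ if $u,v\in T$, and $x_{uv}=1$ otherwise. With $Z=\sum_{u<v}x_{uv}$, define

$$\mathcal S=E\ln Z-\ln E!-\sum_{uv\in G}\ln x_{uv},\tag{3}$$

$$\mathcal L=|T|\ln B'+3M\ln N+N\ln2+6\ln N.\tag{4}$$

Let $\Sigma^*(G)$ be the minimum of $\mathcal S+\mathcal L$ over all descriptions.

This is a code. For a fixed description and fixed $E$, the multinomial theorem gives $\sum_Ge^{-\mathcal S}\le1$. There are at most $N^6$ choices of $(E,B',M)$, then $2^N$ of $T$, then $B'^{|T|}$ of the labels, and at most $N^{3M}/M!$ of $j$. The code uses no knowledge of $k$, $B$ or the structure.

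*Improved bound on detectability —* Let $e(T)$ be the number of edges inside $T$, and put

$$X_\gamma(G)=\max_T\,[\gamma e(T)-|T|].$$

For an Erdős–Rényi graph of average degree $k$, the ratio $X_\gamma/N$ converges to a constant. By Theorems 1 and 2 of [10], the limit is

$$\Phi(k,\gamma)=\max\Big\{\frac{\gamma k}{2}\,\mathbb P(\xi_1+\xi_2>1)-\mathbb P(\xi_1+\dots+\xi_d>1/\gamma)\Big\}.\tag{5}$$

Here $d$ is Poisson with mean $k$, and the $\xi_i$ are i.i.d. and independent of $d$. The maximum runs over laws on $[0,1]$ for which $1-1/\gamma+\xi_1+\dots+\xi_d$, clipped to $[0,1]$, is distributed as $\xi_1$.

We also use

$$R_\gamma(G)=N-\gamma E+X_\gamma(G)=\max_U\big[\,|U|-\gamma\,\#\{\text{edges meeting }U\}\big],$$

whose limit per node is $\sigma(k,\gamma)=1-\gamma k/2+\Phi(k,\gamma)$. Taking $U$ to be the isolated nodes gives a lower bound, and charging half of each edge to each endpoint gives an upper bound:

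$$e^{-k}\le\sigma(k,\gamma)\le\mathbb P(\mathrm{Poisson}(k)<2/\gamma).\tag{6}$$

To allow any number of blocks, we count only the information in block pairs that receive many edges,

$$\mathcal I^{(t)}=\sum_{rs:\;Nm_{rs}\ge t}m_{rs}\ln W_{rs}.$$

**Theorem 1.** *Let $\gamma\in(0,1]$. If $\mathcal I^{(t)}\ge(\gamma-o(1))\ln B$ for some $t=t_N\to\infty$, then*

$$g(\Sigma^*)\ge\Phi(k,\gamma)-o(1).$$

*The same bound holds for $(E\ln N-\Sigma^*)/(N\ln B)$ with probability tending to one. If $B=O(\sqrt N)$, it suffices that $\mathcal I\ge(\gamma-o(1))\ln B$.*

Since $\Phi$ is nondecreasing in $k$, Eq. (1) is replaced by

$$k>k_c(\gamma)\equiv\inf\{k:\Phi(k,\gamma)>0\}.\tag{7}$$

Eq. (6) gives $\Phi\ge\gamma k/2-1+e^{-k}$, so $k_c(\gamma)<2/\gamma$ for every $\gamma$. For $\gamma=1$ the threshold is that of the giant component. For integer $1/\gamma\ge2$ it is the orientability threshold of [13].

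| $\gamma$ | $1$ | $1/2$ | $1/3$ |
|---|---|---|---|
| Eq. (1) | $2$ | $4$ | $6$ |
| Eq. (7) | $1$ | $3.588$ | $5.755$ |

*Optimality of the bound —* Fix $\gamma\in(0,1)$ and let $B\le N/\ln^2N$. Let $A$ be the adjacency matrix of a simple $D$-regular graph on the blocks, with $D=B^{1-\gamma+o(1)}$, and put $p=D/B$. The structure $w_r=1/B$, $m_{rs}=A_{rs}/(BD)$ has

$$\mathcal I=\ln(1/p)=(\gamma+o(1))\ln B.$$

We call it an *expander structure* if the operator norm $\lambda=\|A-pJ\|$ is at most $B^{o(1)}\sqrt D$, where $J$ is the all-ones matrix. Almost all regular graphs qualify. Indeed, for $B^\alpha\le D\le B/2$, a uniformly random one has $\lambda\le C_\alpha\sqrt D$ with probability at least $1-1/B$ [14].

**Theorem 2.** *Consider an expander structure, and let $\eta\in(0,\gamma]$ satisfy $Np\ge B^{\eta-o(1)}$. Every code, even one that depends on $A$ and $k$, has*

$$g\le\gamma k/2-1+\sigma(k,\eta)+o(1).\tag{8}$$

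*If $B=O(N^{1/(2\gamma)})$, one may take $\eta=\gamma$, so that $g\le\Phi(k,\gamma)+o(1)$. If in addition $k<k_c(\gamma)$, every estimator has mean overlap $o(1)$.*

The range $B=O(N^{1/(2\gamma)})$ contains the range $B=O(\sqrt N)$ considered in [2]. There, $\Phi(k,\gamma)$ is exactly the gain that can be guaranteed from $\mathcal I$ and $B$, and no condition in these quantities can improve on Eq. (7). The two theorems also give the entropy of every expander structure in that range,

$$H(G)=\langle E\rangle\ln N-[\Phi(k,\gamma)+o(1)]\,N\ln B.$$

*The largest number of detectable blocks —* Theorem 1 does not require $B=O(\sqrt N)$. For a regular block graph we have $\mathcal I^{(t)}=\mathcal I$ with $t=N/(BD)$, so the relevant quantity is $BD$ instead of $B^2$. When $A$ is unknown, this condition is sharp.

**Theorem 3.** *With $\gamma$, $B$ and $D$ as above, let $A$ be a uniformly random $D$-regular graph, on which codes and estimators may not depend. Put $\eta=\min(\gamma,2-2\gamma)$ and $\varepsilon=\mathbb P(\mathrm{Poisson}(k/2)<2/\eta)$.*

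*(i) If $BD=o(N)$, then $g(\Sigma^*)\ge\Phi(k,\gamma)-o(1)$, and every code obeys Eq. (8). The number of blocks $\hat B$ in a description attaining $\Sigma^*$ satisfies*

$$\langle\ln\hat B\rangle\ge(1-5\varepsilon-o(1))\ln B.$$

*(ii) If $N=o(BD)$, then for any fixed $k$, every code has $g\le o(1)$ and every estimator has mean overlap $o(1)$.*

For $D\asymp B^{1-\gamma}$ and any $k>k_c(\gamma)$, we thus have

$$B_{\max}\asymp N^{1/(2-\gamma)},\tag{9}$$

in the sense that the structure is detected for $B\ll B_{\max}$ and cannot be detected for $B\gg B_{\max}$. The exponent covers the whole interval between $1/2$ and $1$.

Since $\varepsilon$ is exponentially small in $k$, part (i) shows that for large fixed $k$ the criterion does select polynomially more than $\sqrt N$ blocks when that many are planted. Part (ii) shows that the scale $N/\ln N$ of [7] is out of reach for these structures, whatever prior is used.

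To conclude, labelling only a dense part of the network gives the optimal general detectability bound, Eq. (7), and paying only for well-populated block pairs gives the optimal number of blocks for random block graphs, Eq. (9). These results concern savings of order $N\ln B$ with $B\to\infty$, and do not exclude smaller savings below the threshold. We do not give an efficient way to compute $\Sigma^*$, or prove that its minimizer has positive overlap. For $\gamma\le2/3$ the optimal gain is determined on both sides of $B_{\max}$. For $\gamma>2/3$ and $N^{1/(2\gamma)}\ll B\ll B_{\max}$, it is determined only up to the additive error $\varepsilon$.

---

# Supplemental Material

## I. LOCAL STRUCTURE AND DENSE SUBGRAPHS

Let $(\mathcal T,o)$ be the Galton–Watson tree with Poisson$(k)$ offspring. We use Theorem 1 of [10] in the following form. If a sequence of graphs converges locally to $(\mathcal T,o)$ and $E/N\to k/2$, then

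$$\frac{X_\gamma}{N}\to\Phi(k,\gamma)=\max_f\Big\langle\frac\gamma2\sum_{v\sim o}\min(f_o,f_v)-f_o\Big\rangle.\tag{S1}$$

The maximum is over Borel functions $f$ from rooted graphs to $[0,1]$, and $f_v=f(\mathcal T,v)$.

Ref. [10] states this for balanced loads $L_v$. Each edge splits a unit mass between its endpoints, giving nothing to an endpoint of strictly larger total load. Thus $e(T)\le\sum_{v\in T}L_v$, with equality for $T=\{v:L_v>1/\gamma\}$. Hence $X_\gamma=\sum_v(\gamma L_v-1)_+$, which gives the form above.

Our blockmodel has this local limit even though $B$ diverges. All edge probabilities are at most $k/(N\min_rw_r)=o(1)$. After a breadth-first search has processed a bounded number of nodes, the undiscovered nodes therefore have independent labels with probabilities $(1+o(1))w_s$, uniformly in $s$. Up to $o(1)$ in total variation, the next node processed, with label $r$, has Poisson$(k)$ new neighbours with independent labels of law $m_{rs}/w_r$. An additional edge among the discovered nodes has probability $o(1)$.

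A labelled ball of fixed radius can thus be coupled, with probability $1-o(1)$, to a labelled copy of the corresponding ball in $\mathcal T$. In this copy, *given the unlabelled tree, the labels at the ends of each edge have law $m$*.

The same search from two nodes gives two independent trees, so local convergence holds in probability. Each degree is Binomial$(N-1,k/N)$ and has bounded second moment. Consequently

$$\langle X_\gamma\rangle/N\to\Phi(k,\gamma),\qquad\langle R_\gamma\rangle/N\to\sigma(k,\gamma).\tag{S2}$$

## II. PROOF OF THEOREM 1

Take $B'=B$ and use the planted labels on $T$. Set $j_{rs}=\lfloor\ln\min(W_{rs},B)\rfloor$ if $Nm_{rs}\ge t$ and $W_{rs}\ge1$, and $j_{rs}=0$ otherwise.

Since $W_{rs}\le1/w_r$, we have $(\ln W_{rs}-\ln B)_+\le1/(Bw_r)$. Also $\sum_{rs}m_{rs}/(Bw_r)=1$. Therefore

$$\bar\jmath\equiv\sum_{rs}m_{rs}j_{rs}\ge\mathcal I^{(t)}-2\ge(\gamma-o(1))\ln B.$$

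We have $M\le\min(B^2,N/t)$. Using the first bound when $B\le N^{1/3}$ and the second otherwise gives $M\ln N=o(N\ln B)$.

The inequalities $\ln E!\ge E\ln(E/e)$ and $y\ln(ez/y)\le z$, with $y=E$ and $z=Z/N$, give

$$\mathcal S\le E\ln N+Z/N-\sum_{uv\in G}\ln x_{uv}.$$

For every $T$ we have $Z\le Z_0\equiv\sum_{u<v}(1+W_{b_ub_v})$, and $\langle Z_0\rangle\le N^2$. Hence

$$E\ln N-\Sigma^*\ge V-Z_0/N-o(N\ln B),\tag{S3}$$

where

$$V=\max_T\Big[\sum_{uv\in G;\ u,v\in T}j_{b_ub_v}-|T|\ln B\Big].$$

Fix $\delta>0$. There is a function $f$ that depends only on an unlabelled ball of fixed radius and comes within $\delta$ of the maximum in Eq. (S1). To obtain it, take conditional expectations of a maximizer given balls of growing radius. These converge almost surely at the root, and hence by unimodularity at its neighbours, so dominated convergence applies.

Now choose $T=\{v:f(G,v)>\tau\}$ and average over $\tau$ uniform in $[0,1]$. For a fixed node $o$ of $G$, this gives

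$$\langle V\rangle\ge N\Big\langle\frac12\sum_{v\sim o}j_{b_ob_v}\min(f_o,f_v)-f_o\ln B\Big\rangle.$$

Since $0\le j\le\ln B$ and the degree has bounded second moment, passing to the tree of Section I changes this average by $o(\ln B)$. On the tree, $f_o$ and $f_v$ are functions of the unlabelled tree, so $j_{b_ob_v}$ may be replaced by $\bar\jmath$. Thus

$$\langle V\rangle\ge(\Phi-\delta-o(1))N\ln B.$$

As $\delta$ is arbitrary, Eq. (S3) gives the bound on $g$.

For the statement in probability, generate the edges from independent uniform variables, and group the label of $v$ with the variables of the pairs $uv$ with $u<v$. Resampling one group affects only edges at $v$. It therefore changes $V$ by at most $\ln B$ times the sum of the old and new degrees of $v$. The Efron–Stein inequality gives $\operatorname{Var}V=O(N\ln^2B)$, and Markov's inequality gives $Z_0/N=o(N\ln B)$ in probability.

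Finally, a pair with $Nm_{rs}<t$ satisfies

$$\ln W_{rs}\le\ln\frac{tB^2}{N}+\frac1{Bw_r}+\frac1{Bw_s}.$$

Hence $\mathcal I-\mathcal I^{(t)}\le(\ln(tB^2/N))_++2$. If $B=O(\sqrt N)$, the choice $t=\ln B$ makes this $o(\ln B)$. ∎

## III. A LOAD INEQUALITY

For $\eta\in(0,1]$ and $a,a'\in[0,1]$, define

$$c(a,a')=\max\Big\{\min\Big(\eta,\frac{a+a'}2\Big),\ \max(a,a')-1+\eta\Big\}.$$

Note that $0\le c\le\eta$.

**Lemma.** *For every graph $G$ and all numbers $h_v\in[0,1]$,*

$$\sum_vh_v-\sum_{uv\in G}c(h_u,h_v)\le R_\eta(G).\tag{S4}$$

*Proof.* Form a flow network in which the source feeds each edge of $G$ with capacity $\eta$, each edge feeds its two endpoints with infinite capacity, and each node feeds the sink with capacity $1$. The minimum cut is

$$\min_T\,[\,|T|+\eta(E-e(T))]=N-R_\eta.$$

A maximum flow therefore gives numbers $\theta_{e,v}\ge0$ such that

$$\theta_{e,u}+\theta_{e,v}\le\eta\ \ (e=uv),\qquad\ell_v\equiv\sum_{e\ni v}\theta_{e,v}\le1,\qquad\sum_v(1-\ell_v)=R_\eta.$$

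Put

$$\varphi(\theta,h)=\max\{\min(\theta,h/2),\ h-1+\theta\},$$

so that $0\le\varphi\le\theta$.

For each edge $e=uv$ we claim that

$$\varphi(\theta_{e,u},h_u)+\varphi(\theta_{e,v},h_v)\le c(h_u,h_v).$$

If both terms equal the first expression in $\varphi$, their sum is at most $\min(\eta,(h_u+h_v)/2)$. If the term at $u$ equals the second expression, the sum is at most $h_u-1+\theta_{e,u}+\theta_{e,v}\le h_u-1+\eta$. The case of $v$ is symmetric.

For each node $v$ we claim that

$$h_v-\sum_{e\ni v}\varphi(\theta_{e,v},h_v)\le1-\ell_v.$$

If two edges have $\theta_{e,v}\ge h_v/2$, the left side is at most $0$. Otherwise $\varphi=\theta_{e,v}$ for all edges at $v$ except at most one, and that one has $\varphi\ge\theta_{e,v}-(1-h_v)$. The sum is then at least $\ell_v-1+h_v$, as required.

Adding the two claims over all edges and nodes proves Eq. (S4). ∎

## IV. PROOF OF THEOREM 2

Let $\Lambda$ be the set of node pairs with $A_{b_ub_v}=1$. Given $b$, each pair in $\Lambda$ is an edge independently with probability $q=k/(Np)$. Hence

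$$H(G|b)\ge\langle E\rangle\ln(1/q)=\langle E\rangle\ln(Np)-O(N).\tag{S5}$$

Since $H(G)=H(G|b)+N\ln B-H(b|G)$, Eq. (8) will follow from

$$H(b|G)\le(\sigma(k,\eta)+o(1))N\ln B.\tag{S6}$$

We use the following bound several times. Suppose a random variable $Y$ determines weights $x_{uv}\ge0$ that are positive on the edges of $G$. Comparison with the distribution $\prod_{uv\in G}x_{uv}/\prod_{u<v}(1+x_{uv})$ gives

$$H(G|Y)\le\Big\langle\sum_{uv\in G}\ln\frac1{x_{uv}}+\sum_{u<v}x_{uv}\Big\rangle.\tag{S7}$$

In particular, the choice $x_{uv}=1/N$ gives $H(G)\le\langle E\rangle\ln N+N/2$.

### A. A second partition

Put $n=2N/B$. Some block has more than $n$ nodes with probability at most $Be^{-N/(3B)}$, which is smaller than any power of $1/N$. In Sections A–C we condition on all blocks having at most $n$ nodes. This changes $H(b|G)$, $\langle E\rangle$ and $\langle R_\eta\rangle$ by $O(1)$, and Eq. (S5) remains valid.

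Given $G$, draw $b'$ from the posterior, independently of $b$. Then $(b',G)$ has the same law as $(b,G)$. So the blocks of $b'$ also have at most $n$ nodes, and all edges of $G$ lie in

$$\Gamma=\{uv:A_{b_ub_v}=A_{b'_ub'_v}=1\}.$$

The chain rule gives

$$H(b|G)=H(b'|G,b)=H(b'|b)+H(G|b,b')-H(G|b).\tag{S8}$$

Fix $\delta\le1/2$ with $1/\delta$ an integer. We apply the pinning argument of [15] to $b'$ given $b$. The numbers $H_i=H(b'_{i+1}|b,b'_1,\dots,b'_i)$ lie in $[0,\ln B]$, so some $i<\delta N$ has $H_i-H_{i+1}\le\ln B/(\delta N)$. Let $Y=(b,b'_1,\dots,b'_i)$.

By symmetry between nodes, the mutual information $I(b'_u;b'_v|Y)$ equals $H_i-H_{i+1}$ for distinct $u,v>i$. It vanishes if $u\le i$ or $v\le i$. Thus

$$\sum_{u\ne v}I(b'_u;b'_v|Y)\le\delta^{-1}N\ln B.\tag{S9}$$

Let $\mu_v(y)=\mathbb P(b'_v=y\,|\,Y)$. Let $h_v(y)$ be the largest multiple $a$ of $\delta$ in $[0,1]$ with $\mu_v(y)\le B^{-a}$, and write $h_v=h_v(b'_v)$.

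The weights $\max(\mu_v(y),1/B)$ sum to at most $2$, and each is at least $B^{-h_v(y)-\delta}$. Encoding each $b'_v$ with these weights, and paying separately for the $i$ pinned labels, gives

$$H(b'|b)\le\Big\langle\sum_vh_v\Big\rangle\ln B+2\delta N\ln B+N\ln2.\tag{S10}$$

### B. Pairs allowed by both partitions

Let $Q(a,a')$ be the number of ordered pairs $(u,v)$ with $uv\in\Gamma$, $h_u=a$ and $h_v=a'$. We show that

$$\langle Q(a,a')\rangle\le pN^2B^{-c(a,a')+o(1)}.\tag{S11}$$

For distributions $P,\bar P$ and an event $\mathcal A$, the Donsker–Varadhan inequality applied to the indicator of $\mathcal A$ gives

$$P(\mathcal A)\le D_{\rm KL}(P\|\bar P)+2\bar P(\mathcal A).$$

Apply this, given $Y$, to the law of $(b'_u,b'_v)$ and to $\mu_u\otimes\mu_v$. Summing over pairs and using Eq. (S9), we obtain

$$\langle Q\rangle\le\delta^{-1}N\ln B+2\langle\bar Q\rangle,\tag{S12}$$

where

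$$\bar Q=\sum_{r,s,y,z}A_{rs}A_{yz}\,\alpha_{ry}\alpha'_{sz},\qquad\alpha_{ry}=\sum_{v:\,b_v=r}\mu_v(y)\,\mathbf 1\{h_v(y)=a\},$$

and $\alpha'$ is defined in the same way with $a'$. Quadratic forms of this kind in an overlap matrix also underlie the second moment bound of [3].

The entries of $\alpha$ are nonnegative, are at most $nB^{-a}$, and total at most $N$. Its row sums are at most $n$ because of the block sizes of $b$. Its column sums are at most $n$ because $\sum_v\mu_v(y)$ is the conditional mean of a block size of $b'$. Hence the vectors of row sums and of column sums have squared norm at most $nN$, and $\|\alpha\|_F^2\le nNB^{-a}$. The same holds for $\alpha'$ with $a'$.

Write both copies of $A$ in $\bar Q$ as $pJ+(A-pJ)$ and expand.

- The term with $pJ$ twice is at most $p^2N^2$.
- Each of the two mixed terms is at most $p\lambda nN\le2p^2N^2$, since $\lambda\le D$.
- The remaining term is at most $\lambda^2\|\alpha\|_F\|\alpha'\|_F$.

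Therefore

$$\bar Q\le pN^2\Big[5p+\frac{2\lambda^2}{D}B^{-(a+a')/2}\Big]\le pN^2B^{-\min(\gamma,(a+a')/2)+o(1)}.$$

For a second bound, suppose without loss of generality that $a\ge a'$. Each $(s,z)$ has $D^2$ pairs $(r,y)$ with $A_{rs}A_{yz}=1$, so

$$\bar Q\le ND^2nB^{-a}=pN^2B^{1-\gamma-a+o(1)}.$$

Since $\eta\le\gamma$, the two bounds together give $\bar Q\le pN^2B^{-c(a,a')+o(1)}$. The first term of Eq. (S12) obeys the same bound, because $c\le\eta$ and $Np\ge B^{\eta-o(1)}$. This proves Eq. (S11).

### C. The posterior entropy

The pair $(b,b')$ determines $\Gamma$ and all the $h_v$. Apply Eq. (S7) with

$$x_{uv}=\frac{B^{c(h_u,h_v)-\delta}}{Np}\quad\text{on }\Gamma,$$

and $x_{uv}=0$ elsewhere. By Eq. (S11),

$$\Big\langle\sum_{u<v}x_{uv}\Big\rangle\le(1+1/\delta)^2NB^{-\delta+o(1)}=o(N).$$

Hence

$$H(G|b,b')\le\langle E\rangle\ln(Np)-\Big\langle\sum_{uv\in G}c(h_u,h_v)-\delta E\Big\rangle\ln B+o(N).$$

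Insert this, Eq. (S10) and Eq. (S5) into Eq. (S8). The terms $\langle E\rangle\ln(Np)$ cancel, and we are left with

$$H(b|G)\le\Big\langle\sum_vh_v-\sum_{uv\in G}c(h_u,h_v)\Big\rangle\ln B+(2+k)\delta N\ln B+O(N).$$

By the Lemma and Eq. (S2), the average is at most $(\sigma(k,\eta)+o(1))N$. Letting $N\to\infty$ and then $\delta\to0$ proves Eq. (S6), and with it Eq. (8).

### D. Overlap below the threshold

Suppose that $\eta=\gamma$ is allowed, and choose $k'$ with $k<k'<k_c(\gamma)$. Given $b$, let $G_1$ be an independent graph that contains each pair of $\Lambda$ with probability $q_1$, and let $E_1$ be its number of edges. Choose $q_1$ so that $G'=G\cup G_1$ is the blockmodel with degree $k'$. Then $q_1\ge(k'-k)/(Np)$ and $q_1=O(q)$. The mean number of edges common to $G$ and $G_1$ is $O(1/p)=o(N/\ln N)$.

Take any estimator, which we may assume deterministic. Let $\pi$ be the best permutation of its labels, and let $U$ be the set of nodes it then labels correctly. The triple $(G,\pi,U)$ determines $b$ on $U$, and

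$$H(\pi,U)\le\ln B!+N\ln2=O(N).$$

Apply Eq. (S7) to $G_1$ given this triple, with weight $1/(Np)$ on the set $\Lambda_U$ of pairs of $\Lambda$ inside $U$, and weight $1/N$ elsewhere. This gives

$$H(G_1|G)\le\langle E_1\rangle\ln N-q_1\langle|\Lambda_U|\rangle\ln(1/p)+O(N).$$

Let $z_r$ count the nodes of $U$ with label $r$. Then

$$2|\Lambda_U|=z^TAz\ge p|U|^2-\lambda\|z\|^2,\qquad\langle\|z\|^2\rangle\le2N^2/B.$$

Since $\lambda/D\to0$, we get $\langle|\Lambda_U|\rangle\ge\frac p2\big(\langle|U|^2\rangle-o(N^2)\big)$.

Now $H(G')\le H(G)+H(G_1|G)$ and $H(G)\le\langle E\rangle\ln N+N/2$. So the code $-\ln\mathbb P(G')$ has gain at least

$$\frac{\gamma(k'-k)}2\,\frac{\langle|U|^2\rangle}{N^2}-o(1).$$

By Eq. (8) this gain is at most $\Phi(k',\gamma)+o(1)=o(1)$. Hence $\langle|U|\rangle/N\to0$. ∎

## V. PROOF OF THEOREM 3

### A. The case $BD=o(N)$

Theorem 1 applies to every $A$, with $t=N/(BD)$. We also have $Np\ge D^2\ge B^{\eta-o(1)}$, so Theorem 2 applies whenever $A$ satisfies the eigenvalue bound of [14]. Both theorems hold along arbitrary sequences of such $A$, and hence uniformly. The remaining $A$ have probability at most $1/B$, and for them the gain is at most $O(1)$ by Eq. (S5). Averaging over $A$ proves both claims about the gain.

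By Eq. (6), at each of the two degrees $\kappa\in\{k/2,k\}$ we therefore have

$$g_\kappa(\Sigma^*)\ge\frac{\gamma\kappa}2-1-o(1),\qquad g_\kappa(\Sigma)\le\frac{\gamma\kappa}2-1+\varepsilon+o(1)\tag{S13}$$

for every code $\Sigma$.

Let $\hat B$, $\hat M$ and $\hat{\mathcal L}$ belong to a description attaining $\Sigma^*(G)$. The argument below applies to any minimizer, including one from which empty blocks have been deleted.

We first show that the matrix $j$ is cheap. The count after Eq. (4) shows that the minimum of $\mathcal S+\mathcal L-\ln M!$ is also a code. Its length is at most $\Sigma^*-\ln\hat M!$. By Eq. (S13),

$$\langle\ln\hat M!\rangle\le(\varepsilon+o(1))N\ln B.$$

Since $M\ln N\le\ln M!+N$, it follows that

$$\langle\hat{\mathcal L}\rangle\le N\langle\ln\hat B\rangle+(3\varepsilon+o(1))N\ln B.\tag{S14}$$

We next bound $\hat{\mathcal L}$ from below. Keep each edge of $G$ independently with probability $1/2$. The resulting graph $G^-$, with $E^-$ edges, is the blockmodel with degree $k/2$. Encode it with the description chosen for $G$.

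Given $G$, the numbers $E^-$ and $E-E^-$ have the same law, and $\binom E{E^-}\le2^E$. The conditional mean of $\ln E^-!$ is therefore at least $(\ln E!-E\ln2)/2$. The other two terms of Eq. (3) are halved on average. Thus

$$\langle\Sigma^*(G^-)\rangle\le\tfrac12\langle\Sigma^*(G)\rangle+\tfrac12\langle\hat{\mathcal L}\rangle+O(N).$$

Together with Eq. (S13), this gives

$$\frac{\langle\hat{\mathcal L}\rangle}{N\ln B}\ge g_k(\Sigma^*)-2g_{k/2}(\Sigma^*)-o(1)\ge1-2\varepsilon-o(1).$$

Combining this with Eq. (S14) proves (i).

### B. The case $N=o(BD)$

We first show by a standard switching argument [16] that, for large $B$, every set $F$ of at most $K=\lfloor BD/8\rfloor$ block pairs satisfies

$$\mathbb P(F\subseteq A)\le(2p)^{|F|}.\tag{S15}$$

Fix a set $F_0$ with $|F_0|\le K$ and a pair $rs\notin F_0$. In a $D$-regular graph containing $F_0$ and $rs$, choose an oriented edge $(y,z)$ outside $F_0$ such that $y$ is neither $r$ nor adjacent to $r$, and $z$ is neither $s$ nor adjacent to $s$. Since $p\to0$, the number of choices is at least

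$$BD-2K-2D(D+1)\ge BD/2.$$

Replacing $rs$ and $yz$ by $ry$ and $sz$ gives a simple $D$-regular graph that contains $F_0$ but not $rs$. Each such graph arises in at most $D^2$ ways. Hence $\mathbb P(rs\in A\mid F_0\subseteq A)\le2D/B$, and Eq. (S15) follows by induction.

Now let $F$ be the set of block pairs occupied by the edges of $G$ under $b$. Averaging over $A$, we have

$$\mathbb P(G|b)\le q^E\,\mathbb P(F\subseteq A)\le q^E(2p)^{\min(|F|,K)}.$$

Taking logarithms and expectations gives

$$H(G|b)\ge\langle E\rangle\ln N-\big\langle E-|F|+(E-K)_+\big\rangle\ln B-O(N).$$

Both corrections are small. First, $\langle(E-K)_+\rangle\le\langle E^2\rangle/K=o(N)$.

Second, $E-|F|$ is at most the number of pairs of edges that occupy the same block pair. For $r\ne s$, the block sizes satisfy

$$\langle n_r^2n_s^2\rangle\le\big[(N/B)^2+N/B\big]^2\le4(N/B)^4.$$

Summing over the $BD/2$ edges of $A$, we get

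$$\langle E-|F|\rangle\le\frac{BD}2\,q^2\cdot4(N/B)^4=\frac{2k^2N^2}{BD}=o(N).$$

We conclude that

$$\langle E\rangle\ln N-o(N\ln B)\le H(G|b)\le H(G)\le\langle E\rangle\ln N+N/2.$$

Every code therefore has $g\le o(1)$, and $I(b;G)=o(N\ln B)$.

For any estimator, define $\pi$ and $U$ as in Section IV D. Describing $\pi$, $U$ and the labels outside $U$ gives

$$H(b|G)\le O(N)+\langle N-|U|\rangle\ln B.$$

Since $H(b)=N\ln B$, it follows that $\langle|U|\rangle\ln B\le I(b;G)+O(N)=o(N\ln B)$. The mean overlap is thus $o(1)$, which proves (ii). ∎
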